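\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}[1]{\langle #1\rangle}

\title{A Zero--One Law for Global Optimality in Constant-Step Zeroth-Order
Multi-Agent Reinforcement Learning with Local Value-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning (MARL), an agent can replace the global reward by the rewards of the agents it influences, which removes noise from its gradient estimate and adds no bias. We determine what this replacement can do to the value of the learned policy. The setting is zeroth-order learning with a constant step-size and smoothing radius, smooth periodic value-functions, and independent Gaussian return noise. With the global reward, the algorithm can be tuned on every instance so that the average value of its iterates is arbitrarily close to the global \emph{maximum}. With local value-functions, every weakly but not strongly connected coordination graph has an instance and an initial policy for which this average is arbitrarily close to the global \emph{minimum}, for all step-sizes, all smoothing radii and all numbers of episodes. More generally, we classify all choices of reward sets that contain the influenced agents and of constant agent-wise gains. After optimal tuning, the worst-case loss is either none of the range of the objective or all of it. The classification also yields a repair that uses only local rewards and two independent rollouts per episode.
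\end{abstract}

\section{Introduction}

When many agents learn from one global reward, each of them receives the noise of all the others. Jing, Bai, George, Chakrabortty and Sharma \cite{jing} avoid this by using a directed coordination graph. Each agent sums only the rewards of the agents it can reach, and runs zeroth-order optimization (ZOO) on this \emph{local value-function}. The expected update is unchanged, the variance bound improves, and a stationary policy is guaranteed after fewer episodes. The design has been extended to several coupling graphs \cite{jing2} and to linear quadratic control \cite{syed}, and a related one is used for credit assignment in \cite{le}. It is tempting to conclude that a local value-function can replace the global one at no cost, so that the stationarity guarantee of \cite{jing} could be upgraded to whatever the global reward achieves.

We show that no such upgrade is possible. The noise in ZOO also explores, and on a compact parameter space it makes the algorithm with the global reward a global optimizer. Local value-functions remove different amounts of noise from different agents. The agents then behave like coupled particles at different temperatures, and such particles can drive a ratchet. We design a ratchet of arbitrarily small amplitude that keeps the learners away from every good policy.

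Throughout, the step-size and smoothing radius are constant, the value-functions are smooth and periodic, and the return noises are independent Gaussians. Our contributions and their relation to earlier work are as follows.

\begin{enumerate}
\item On every weakly but not strongly connected graph, we construct an instance on which the average value attained by \cite[Algorithm 1]{jing} is within $\epsilon$ of the global minimum, while the range of the objective stays bounded away from zero (Theorem \ref{th:main}). A single instance and initial policy work for all step-sizes, smoothing radii and numbers of episodes. The algorithm with the global reward can be tuned to within $\epsilon$ of the maximum on the same instance. The failure is therefore due to the estimator, unlike failures due to a restricted policy class \cite{zhang}.

\item Azizian et al.\ \cite{azizian} show that, as the step-size vanishes, stochastic gradient descent favors the critical points minimizing an energy that depends on the noise. Thus it is known that noise can reorder local optima. That temperature differences can drive a current is also classical \cite{feynman,buttiker,reimann}, and we borrow the ratchet idea from there. What we add is the exact worst case: an arbitrarily small imbalance between two adjacent agents can cost the entire range of the objective. This holds for the discrete algorithm itself and under every constant tuning.

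\item We allow any reward sets containing those of \cite{jing} and any constant agent-wise gains, and characterize the schemes that remain global optimizers (Corollary \ref{co:law}). With one-point feedback, only the global reward with equal gains does. With two independent rollouts, exactly the gains inversely proportional to the local noise variances do. The positive direction (Theorem \ref{th:balanced}) is a standard diffusion argument in the spirit of \cite{kushner,gelfand,maryak}; the converse is the new part.

\item The failure is not confined to isolated instances. With local value-functions, two independent rollouts and values bounded by one, on the graphs in item 1, an arbitrarily small uniform change to one agent's value-function steers any chosen policy coordinate to any chosen value. This holds in the long run, for all sufficiently small $\delta$ and $\eta/\delta^2$, where $\eta$ is the step-size and $\delta$ the smoothing radius (Theorem \ref{th:steer}).
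\end{enumerate}

Section \ref{sec:pf} states the model. Section \ref{sec:ratchet} introduces temperatures and designs the ratchet. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:ex} applies the results to a network from \cite{jing}, and Section \ref{sec:con} lists what remains open.

\textbf{Notation}: For $f:\R^d\to\R$ and $\delta>0$, let $f^\delta(\theta)=\E f(\theta+\delta u)$ with $u\sim\mathcal N(0,I_d)$. We write $\nabla_i$ for the gradient in the parameter of agent $i$. A subscript $x$ or $y$ on a function denotes a partial derivative. The indicator of $E$ is $\one_E$, and $\chi(t)=\min\{1,\max\{0,t\}\}$. Given $\ell>0$, $\dist{t}\in[0,\ell]$ is the distance from $t$ to $2\ell\mathbb Z$. In one-step calculations, $\theta$ is the current iterate, $\theta^+$ is the next one, and expectations are conditional on $\theta$.

\section{Problem Formulation}\label{sec:pf}

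\subsection{Cooperative MARL with a Directed Coordination Graph}

Let $\mathcal G_C=(\V,\mathcal E_C)$ be a weakly connected directed graph on $N\ge2$ agents. As in \cite{jing}, $\mathcal I_i^L$ consists of $i$ and the agents reachable from $i$. Agent $i$ has a policy parameter $\theta_i\in\R^{d_i}$ with $d_i\geq1$, and $d=\sum_id_i$. The expected return $J_j(\theta)$ of agent $j$ depends on $\theta_i$ only if $j\in\mathcal I_i^L$. The objective is $J=\sum_jJ_j$, and a rollout of the policy $\theta$ gives agent $j$ the return $W_j(\theta)=J_j(\theta)+\xi_j$.

We call the family $(J_j)_{j\in\V}$ an \emph{instance}. Every such family arises from a Markov decision process of the kind used in \cite{jing}. Indeed, let agent $i$ play the action $\theta_i$, and let each state keep a clock and copy the actions and records of the in-neighbors. After $N$ steps, pay agent $j$ the undiscounted reward $J_j(\theta)+\xi_j$ once.

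The following two assumptions hold throughout.

\begin{assumption}\label{as:periodic}
The functions $J_j$ are infinitely differentiable and periodic in every coordinate, with a common period.
\end{assumption}

\begin{assumption}\label{as:noise}
The noises $\xi_j\sim\mathcal N(0,\sigma_j^2)$, with constants $\sigma_j>0$, are independent across agents and rollouts and independent of the policy.
\end{assumption}

Assumption \ref{as:periodic} implies the Lipschitz and boundedness assumptions of \cite{jing}. It makes the parameter space a torus, so the algorithm needs no projection. Assumption \ref{as:noise} is the Gaussian case of their noise model.

\subsection{Learning Schemes}

Give each agent a reward set $\mathcal R_i$ with $\mathcal I_i^L\subseteq\mathcal R_i\subseteq\V$, and a gain $\kappa_i>0$. For a step-size $\eta>0$ and a smoothing radius $\delta>0$, the update is
\begin{equation}\label{eq:update}
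\theta_i^{k+1}=\theta_i^k+\frac{\eta\kappa_i}{\delta}\,Y_i^k u_i^k,
\qquad u^k\sim\mathcal N(0,I_d)\ \text{independently},
\end{equation}
where either
\[
Y_i^k=\sum_{j\in\mathcal R_i}W_j(\theta^k+\delta u^k)
\qquad\text{or}\qquad
Y_i^k=\sum_{j\in\mathcal R_i}\big(W_j(\theta^k+\delta u^k)-W_j(\theta^k)\big).
\]
We call these \emph{one-point} and \emph{two-rollout} feedback. The two rollouts have independent noises. In both cases, Gaussian integration by parts \cite{nesterov} gives, as in \cite[Lemmas 1 and 2]{jing},
\begin{equation}\label{eq:mean}
\E[\theta_i^+-\theta_i]=\eta\kappa_i\nabla_iJ^\delta(\theta).
\end{equation}

A \emph{scheme} consists of the graph, the numbers $d_i,\sigma_i,\kappa_i$, the sets $\mathcal R_i$ and the feedback type. Algorithm 1 of \cite{jing} is the one-point scheme with $\mathcal R_i=\mathcal I_i^L$ and $\kappa_i=1$. Its centralized counterpart has $\mathcal R_i=\V$. The letter $C$ denotes constants that depend only on the scheme and may change from line to line. The same applies to the constants in $O(\cdot)$ unless stated otherwise.

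The guarantee in \cite[Theorem 1]{jing} is an average over the iterates, and we measure value in the same way:
\[
\bar J_K=\frac1K\sum_{k=0}^{K-1}\E J(\theta^k).
\]
Our goal is to compute, for every scheme,
\begin{equation}\label{eq:loss}
\mathrm{Loss}=\sup_{\text{instances}}\ \inf_{\eta>0,\ \delta>0,\ K\ge1}\
\frac{\max J-\bar J_K}{\max J-\min J}\ \in[0,1],
\end{equation}
where $\theta^0=0$ and $J$ is nonconstant. Note that the tuning may depend on the instance.

\section{Temperatures and Ratchet Design}\label{sec:ratchet}

In this section, we identify the schemes that optimize globally. For all the others, we design a small reward that pushes the agents in a prescribed direction.

\subsection{Balanced Schemes}

Put
\[
\tau=\frac{\eta}{2\delta^2},\qquad s=\frac\eta\delta=2\tau\delta,
\qquad\text{so that}\qquad s^2=2\tau\eta .
\]
Define the \emph{temperature} of agent $i$, for one-point and two-rollout feedback respectively, by
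\[
T_i(\theta)=\kappa_i\Big[\Big(\sum_{j\in\mathcal R_i}J_j(\theta)\Big)^2+\sum_{j\in\mathcal R_i}\sigma_j^2\Big]
\qquad\text{and}\qquad
T_i=2\kappa_i\sum_{j\in\mathcal R_i}\sigma_j^2 .
\]
A one-point scheme is \emph{balanced} if all $\mathcal R_i=\V$ and all gains are equal. A two-rollout scheme is \emph{balanced} if all $T_i$ are equal.

\begin{lemma}\label{le:pair}
If a scheme is not balanced, then there are an edge of $\mathcal G_C$ and constants $o_j\in\{0,1\}$ such that, for the instance $J_j\equiv o_j$, the two ends of the edge have different temperatures.
\end{lemma}
\begin{proof}
Suppose not. By weak connectivity, all temperatures then agree for every choice of $(o_j)$. For two-rollout feedback, this is balance. For one-point feedback, changing $o$ from zero to the $j$-th unit vector increases $T_i$ by $\kappa_i\one_{j\in\mathcal R_i}$. This number does not depend on $i$, and it equals $\kappa_j$ for $i=j$. Hence $j\in\mathcal R_i$ and $\kappa_i=\kappa_j$ for all $i,j$, which is balance.
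\end{proof}

The next result uses the Poisson-equation method of \cite{mattingly}.

\begin{theorem}\label{th:balanced}
Consider a balanced scheme, any instance and any $\epsilon>0$. For every sufficiently small $\tau$, then every sufficiently small $\delta$, and then every sufficiently large $K$, we have $\bar J_K\ge\max J-\epsilon$ for all $\theta^0$.
\end{theorem}
\begin{proof}
By balance, $T_i(\theta)=T(J(\theta))$ for a single smooth positive function $T$. Let $\Gamma(\theta)=\int_0^{J(\theta)}dv/T(v)$ and
\[
\mathcal L\phi=\sum_i\kappa_i\big(\nabla_iJ^\top\nabla_i\phi+\tau T(J)\operatorname{tr}\nabla_i^2\phi\big)
=\tau T(J)e^{-\Gamma/\tau}\sum_i\kappa_i\operatorname{div}_i\big(e^{\Gamma/\tau}\nabla_i\phi\big).
\]
Let $\mathsf P_\tau$ be the probability measure on the torus with density proportional to $e^{\Gamma/\tau}/T(J)$, and let $m_\tau=\int J\,d\mathsf P_\tau$. Since $\Gamma$ is a strictly increasing function of $J$, we have $m_\tau\to\max J$ as $\tau\to0$. Fix $\tau$ with $m_\tau\ge\max J-\epsilon/2$.

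After multiplication by $e^{\Gamma/\tau}/T(J)$, the equation $\mathcal L\phi=J-m_\tau$ is a uniformly elliptic equation in divergence form on the torus. Its data are smooth and its right side has integral zero, so it has a smooth solution $\phi$.

In the rest of this proof, $O(\cdot)$ may depend on the instance and on $\tau$. Each $Y_i$ is within $O(\delta\|u\|)$ of a variable that is independent of $u$ and has second moment $T_i/\kappa_i$. Hence the second-moment matrix of $\theta^+-\theta$ is $s^2[\operatorname{diag}(\kappa_iT_iI_{d_i})+O(\delta)]$, and its third moments are $O(s^3)$. Taylor's formula and \eqref{eq:mean} give
\[
\E\phi(\theta^+)-\phi(\theta)=\eta\big(\mathcal L\phi(\theta)+O(\delta)\big).
\]
Summing over $k$ yields $|\bar J_K-m_\tau|\le O(\delta)+2\|\phi\|_\infty/(\eta K)$.
\end{proof}

\subsection{Ratchet Design}

Fix two agents, labeled $1$ and $2$, and constants $o_j\in\{0,1\}$ such that the instance $J_j\equiv o_j$ gives them temperatures $T_1\ne T_2$. From now on, $T_1$ and $T_2$ denote these two numbers. Let $\bar Y_i$ be the feedback $Y_i$ with every $J_j$ replaced by $o_j$ and the same noises. Then $\bar Y_i$ is independent of $u$, and $\kappa_i\E\bar Y_i^2=T_i$.

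Let $x$ be a coordinate of $\theta_1$ and $y$ a coordinate of $\theta_2$. Let $u_x,u_y$ be the corresponding coordinates of $u$. All instances below satisfy $|J_j|\le3$, so
\begin{equation}\label{eq:X}
X=|Y_1u_x|+|Y_2u_y|\qquad\text{satisfies}\qquad\E e^{X/C}\le C .
\end{equation}

For functions $B(x,y)$ and $Z(x,y)$, define
\[
\bar b=\kappa_1Z_xB_x+\kappa_2Z_yB_y,\qquad
\bar v=\kappa_1T_1Z_x^2+\kappa_2T_2Z_y^2 .
\]
To leading order, these are the drift and the variance of $Z$ when the objective is $B$. The next lemma constructs a \emph{bounded} $B$ under which $Z$ moves as if it had to climb a potential of \emph{linear} growth.

\begin{lemma}\label{le:ratchet}
There is $\gamma>0$, depending only on the scheme, with the following property. For every multiple $\ell\ge30$ of $\pi$, there are smooth $B,Z:\R^2\to\R$ and a function $q:[0,\infty)\to\R$ such that:

(i) $B$ is even in $x$, $Z$ is odd in $x$, and $B$ and $Z-x$ have period $2\ell$ in both variables. Moreover, $B=0$ and $Z=x$ unless $1<\dist x<\ell/4-1$.

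(ii) $B$ and the first two derivatives of $B$ and $Z$ are bounded by $C$. Also $|Z-x|\le1/2$ and $Z_x\ge1/2$.

(iii) $q$ is bounded by $C$, is $C$-Lipschitz and vanishes on $[0,1]$. For $0\le t\le\ell$, $\int_0^tq\ge\gamma t-C$.

(iv) $\bar b+q(Z)\bar v\le-\gamma$ wherever $3\le Z\le\ell$.
\end{lemma}
\begin{proof}
We first construct a periodic pair. Let $\varsigma=\operatorname{sign}(T_1-T_2)$, $\beta=\kappa_2|T_1-T_2|$ and
\[
h(x,y)=\sin(x+y)+\sin(2x+y).
\]
Then
\[
h_y^2=1+\cos x+\tfrac12\cos(2x+2y)+\cos(3x+2y)+\tfrac12\cos(4x+2y).
\]
For \emph{every} $y$, the mean of $h_y^2\cos x$ over a period in $x$ is therefore $1/2$. Hence
\[
P(x,y)=\frac\beta{\kappa_1}\int_0^x\Big(h_y(t,y)^2\cos t-\frac12\Big)dt
\]
has period $2\pi$ in both variables. For small $\alpha>0$, put
\[
Z^0=x+\alpha h,\qquad B^0=-\varsigma T_1\sin Z^0+\alpha^2P .
\]
For the pair $(B^0,Z^0)$, the terms in $(Z_x^0)^2$ cancel in the following sum:
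\begin{align*}
\bar b+\varsigma\bar v\cos Z^0
&=\varsigma\kappa_2(T_2-T_1)(Z^0_y)^2\cos Z^0+\alpha^2\big(\kappa_1Z^0_xP_x+\kappa_2Z^0_yP_y\big)\\
&=-\alpha^2\beta h_y^2\cos x+\alpha^2\kappa_1P_x+O(\alpha^3)\\
&=-\alpha^2\beta/2+O(\alpha^3).
\end{align*}
Thus, for each small enough $\alpha$, there is $\gamma_0>0$ such that
\begin{equation}\label{eq:ratchet}
\bar b+(\gamma_0+\varsigma\cos Z^0)\,\bar v\le-\gamma_0\qquad\text{on }\R^2 .
\end{equation}

Next we cut the pair off. Let $\zeta:[0,\ell]\to[0,1]$ be smooth, zero outside $(1,\ell/4-1)$ and one on $[2,\ell/4-2]$, with derivatives bounded independently of $\ell$. For $0\le x\le\ell$, set $B=\zeta(x)B^0$ and $Z=x+\alpha\zeta(x)h$, and extend them by the symmetries in (i). Fixing a small $\alpha$ gives (i) and (ii). In particular, $\bar v\ge\kappa_1T_1/4$, so there is a constant $C'$ with $\bar b-C'\bar v\le-1$ everywhere. Define
\[
q(t)=\begin{cases}
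0,&0\le t\le1,\\
\gamma_0+\varsigma\cos t,&3\le t\le\ell/4-4,\\
-C',&\ell/4-3\le t\le\ell/4,\\
-\gamma_0/8,&t\ge\ell/4+1 .
\end{cases}
\]
In each gap, use the convex combination of the two adjacent formulas with weights linear in $t$.

Let $\gamma=\min\{1,\gamma_0/8,\gamma_0\kappa_1T_1/8\}$. The second formula satisfies (iv) for $3\le Z\le\ell/4-3$, by \eqref{eq:ratchet}. The third satisfies it everywhere. The fourth satisfies it for $\ell/4\le Z\le\ell$, where $\bar b=0$ and $\bar v=\kappa_1T_1$. This proves (iv). Finally, for $t\le\ell$,
\[
\int_0^tq\ge\gamma_0\min\{t,\ell/4\}-\gamma_0t/8-C\ge\gamma_0t/8-C,
\]
which proves (iii).
\end{proof}

We now transfer this to the algorithm. For a given instance and given $\eta,\delta$, call a set $E$ of policies \emph{$p$-rare} if there are $\varrho>0$ and a bounded measurable $\phi\ge0$ with $\phi(0)=0$ such that
\[
\E\phi(\theta^+)-\phi(\theta)\le\varrho\,\big(p-\one_E(\theta)\big)\qquad\text{for all }\theta .
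\]
Subsets of $p$-rare sets are $p$-rare. Summing over $k$ shows that a $p$-rare set satisfies
\begin{equation}\label{eq:rare}
\frac1K\sum_{k=0}^{K-1}\Pr(\theta^k\in E)\le p+\frac{\phi(\theta^0)}{\varrho K}.
\end{equation}
The last term is zero if $\theta^0=0$, and it tends to zero as $K\to\infty$ for any $\theta^0$.

For $\nu>0$, let
\[
\psi(t)=\frac{\nu}{\nu^2+(t-\ell/2)^2}.
\]
This function will bound the slope of a narrow peak at $\ell/2$. We use that $\psi\le1/\nu$, $|\psi'|\le\psi/\nu$ and $\int_\R\psi=\pi$.

\begin{lemma}\label{le:cold}
There is $c_0\in(0,1/2)$, depending only on the scheme, with the following property. Given $0<\mu\le c_0$ and $p>0$, there is $a=a(\mu,p)$, independent of $\ell$ and $\nu$, such that $\{\dist x\ge a\}$ is $p$-rare whenever the following hold:

(a) $\tau\le\mu^2$, $\delta\le\mu^2$ and $\delta\le\nu\le1$;

(b) $J=\mu B+G$, where $\|\nabla G^\delta\|\le\mu^2+c_0\psi(\dist x)$ everywhere;

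(c) $\E(Y_i-\bar Y_i)^2\le c_0^2$ for $i=1,2$ and every $\theta$.
\end{lemma}
\begin{proof}
The constants $C$ below do not depend on $c_0$, which is chosen last. The hypotheses, and the function $\phi$ defined below, are invariant under $x\mapsto-x$ and $x\mapsto x+2\ell$. We may therefore assume $0\le x\le\ell$.

Let $z=Z(\theta)\in[0,\ell]$ and $\Delta=Z(\theta^+)-z$. Write $\E\Delta=\eta b$ and $\E\Delta^2=s^2v$. By Lemma \ref{le:ratchet}(ii),
\[
|\Delta|\le CsX\le C\tau\nu X,\qquad
\Delta=s\big(\kappa_1Z_xY_1u_x+\kappa_2Z_yY_2u_y\big)+O(s^2X^2).
\]
We have $\nabla B^\delta=\nabla B+O(\delta)$. Also $\psi(x)\le C\psi(z)$, since $|z-x|\le1/2$ and $z=x$ unless $x<\ell/4$. Hence \eqref{eq:mean}, (a) and (b) give the first estimate in
\begin{equation}\label{eq:bv}
|b-\mu\bar b|\le C\mu^2+C_1c_0\psi(z),\qquad|v-\bar v|\le Cc_0,
\end{equation}
where $C_1$ depends only on the scheme. The second follows from (c), the Cauchy--Schwarz inequality and the identity $\E(\kappa_1Z_x\bar Y_1u_x+\kappa_2Z_y\bar Y_2u_y)^2=\bar v$.

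Let $A=4(C_1+1)/(\kappa_1T_1)$, so that $A\bar v\ge C_1+1$. Define the even functions
\begin{gather*}
Q(t)=\mu q(|t|)-Ac_0\psi(|t|)\chi(|t|-1),\qquad D(t)=\mu+c_0\psi(|t|),\\
U(t)=\int_0^{|t|}Q,\qquad\Phi(t)=\int_0^{|t|}\chi\,e^{U/\tau},
\end{gather*}
and let $\phi(\theta)=\Phi(\dist{Z(\theta)})$. Then $\phi$ is bounded and nonnegative, and $\phi(0)=0$. Since $\dist t\le|t|$, we have $\phi(\theta^+)\le\Phi(z+\Delta)$.

The derivative $\Phi'$ is locally Lipschitz. Almost everywhere,
\[
\Phi''=\one_{(-1,1)}+Qe^{U/\tau}/\tau,\qquad
|Q|\le CD\le Cc_0/\nu,\qquad|Q'|\le CD/\nu,\qquad|D'|\le D/\nu .
\]
So, for $|z'-z|\le|\Delta|$,
\[
|U(z')-U(z)|\le Cc_0\tau X,\qquad|Q(z')-Q(z)|\le C\tau D(z)Xe^{C\tau X}.
\]
As $\tau\le c_0$, these imply
\[
Q(z')e^{(U(z')-U(z))/\tau}\le Q(z)+Cc_0D(z)Xe^{Cc_0X}.
\]
For small $c_0$, \eqref{eq:X} gives $\E[X^3e^{Cc_0X}]\le C$. Taylor's formula with integral remainder and $s^2=2\tau\eta$ now yield
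\[
\E\phi(\theta^+)-\phi(\theta)\le C\eta+\eta e^{U(z)/\tau}H,\qquad
H=\chi(z)b+vQ(z)+Cc_0D(z).
\]

If $z\le3$, then $H\le C$ and $U(z)\le C$. If $z\ge3$, then \eqref{eq:bv} and Lemma \ref{le:ratchet}(iv) give, for small $c_0$,
\begin{align*}
H&\le\mu\big(\bar b+q(z)\bar v\big)+(C_1-A\bar v)c_0\psi(z)+Cc_0D(z)\\
&\le-\gamma\mu-c_0\psi(z)+Cc_0D(z)\le-\gamma\mu/2 .
\end{align*}
Moreover, $U(z)\ge\gamma\mu z-C$, by Lemma \ref{le:ratchet}(iii) and $\int_\R\psi=\pi$. For $a\ge4$, we conclude that
\[
\E\phi(\theta^+)-\phi(\theta)\le
\eta\Big(Ce^{C/\tau}-\frac{\gamma\mu}2e^{(\gamma\mu a-C)/\tau}\one_{\dist x\ge a}\Big).
\]
Thus $\{\dist x\ge a\}$ is $p'$-rare with $p'=(C/\mu)e^{-(\gamma\mu a-C)/\tau}$. Since $\tau\le1$, we have $p'\le p$ once $a$ is large in terms of $\mu$ and $p$.
\end{proof}

\section{A Lower Bound for Distributed RL via ZOO}\label{sec:lower}

Lemma \ref{le:cold} handles small $\tau$ and $\delta$. In this section, we build one instance that also defeats every other tuning.

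\subsection{The Hard Instance}

Take an unbalanced scheme, and let the edge $(1,2)$ and the constants $o_j$ be given by Lemma \ref{le:pair}. Let $S_0:\R\to[0,1]$ be smooth, even and supported in $[-1,1]$, with $S_0(0)=1$. Let $\rho=\rho(x)=|\dist x-\ell/2|$, which is the distance from $x$ to $\ell/2+\ell\mathbb Z$. Set $J_j\equiv o_j$ for $j\ne2$, and
\begin{equation}\label{eq:instance}
J_2=o_2+\mu B(x,y)+A_1\mu\cos\frac{\pi x}\ell+S(x),\qquad S(x)=c\,S_0(\rho/r).
\end{equation}
This is an instance, because $(1,2)$ is an edge. The peak $S$ contains all good policies, and the ratchet $\mu B$ pushes the agents away from it. The cosine puts the peak on a slope that survives any amount of smoothing.

The positive constants $A_1$ and $c$ will depend only on the scheme. The other parameters are chosen in the order $\mu$, $\ell$, $r$. We write $C_*$ for constants that may also depend on $\mu$ and $\ell$, but not on $r$, $\eta$ or $\delta$. Let
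\[
\lambda=\exp\big(-\pi^2\delta^2/(2\ell^2)\big),\qquad\nu=r+\delta .
\]

\begin{lemma}\label{le:slope}
The following statements hold.

(i) For all $\delta>0$, $|S_x^\delta|\le Cc\,\nu/(\nu^2+\rho^2)$, where $C$ does not depend on $c$.

(ii) One can choose $A_1$ such that, for all sufficiently small $r$ (in terms of $\mu$ and $\ell$),
\[
\lambda/C_*\le-J_x^\delta\le C_*\lambda\qquad\text{whenever }\delta\ge\mu^2\text{ and }|x-\ell/2|\le1 .
\]
\end{lemma}
\begin{proof}
Proof of (i): We have $S_x^\delta=\E S'(x+\delta u_x)=\E[S(x+\delta u_x)u_x]/\delta$. Use the first expression if $\delta\le r$ and the second otherwise. In either case the integrand is at most $Cc(1+|u_x|)/\nu$ in absolute value, and it vanishes unless $\rho\le\nu(1+|u_x|)$. The indicator of this event is at most $2\nu^2(1+|u_x|)^2/(\nu^2+\rho^2)$. Taking expectations proves (i).

Proof of (ii): Suppose that $f(x,y)$ has period $2\ell$ in $x$, and that the mean of $|f|$ in $x$ is at most $m$ for every $y$. Its Fourier series in $x$ gives
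\begin{equation}\label{eq:fourier}
|f_x^\delta|\le\frac{2\pi m}\ell\sum_{n\ge1}n\lambda^{n^2}.
\end{equation}
For $\delta\ge\mu^2$, this gives $|S_x^\delta|\le C_*r\lambda$. For $\delta\ge\ell$, it gives $|B_x^\delta|\le C\lambda/\ell$.

Now let $\delta\le\ell$ and $|x-\ell/2|\le1$. Then $B$ vanishes within distance $\ell/4$ of $x$, and $\lambda\ge e^{-\pi^2/2}$. Hence
\[
|B_x^\delta|\le\frac C\delta\,\E\big[|u_x|\one_{\delta|u_x|\ge\ell/4}\big]\le\frac C\ell\le\frac{C\lambda}\ell .
\]
So $|B_x^\delta|\le A_1\lambda/\ell$ on this strip for all $\delta$, where $A_1$ depends only on the scheme.

On the same strip, the smoothed cosine term has slope $-A_1\mu\lambda(\pi/\ell)\sin(\pi x/\ell)$, and $3\le\pi\sin(\pi x/\ell)\le4$. For small $r$, it follows that $-J_x^\delta$ lies between $A_1\mu\lambda/\ell$ and $6A_1\mu\lambda/\ell$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
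For every unbalanced scheme there is $c>0$ with the following property. For every $\epsilon>0$, there is an instance with $|J_j|\le3$ and $\max J-\min J\ge c$ such that, for all $\eta>0$ and all $\delta>0$:

(i) if $\theta^0=0$, then $\bar J_K\le\min J+\epsilon$ for every $K\ge1$;

(ii) for every $\theta^0$, including a global maximizer, $\limsup_{K\to\infty}\bar J_K\le\min J+\epsilon$.
\end{theorem}
\begin{proof}
Use the instance \eqref{eq:instance} with a small constant $c\le1$. Comparing $x=\ell/2$ with $x=\ell$ shows that $\max J-\min J\ge c$. With $E=\{\rho\le r\}$, we have
\[
J\le\min J+C\mu+\one_E .
\]
Choose $\mu$ small enough that $C\mu\le\epsilon/2$ and that Case 1 below applies. Let $p=\epsilon/2$, and choose a multiple $\ell\ge30$ of $\pi$ with $\ell\ge\pi A_1/\mu$ and $\ell/2-1\ge a(\mu,p)$. By \eqref{eq:rare}, it suffices to find one $r\in(0,1/2)$ for which $E$ is $p$-rare under all $\eta,\delta$. The following four cases cover all tunings.

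\emph{Case 1: $\delta\le\mu^2$ and $\tau\le\mu^2$.} We apply Lemma \ref{le:cold} with $\nu=r+\delta$. Condition (a) is clear. Condition (b) follows from the choice of $\ell$ and Lemma \ref{le:slope}(i), for small $c$. Condition (c) holds because $|Y_i-\bar Y_i|\le C\mu+2c\le c_0$ for small $\mu$ and $c$. Since $E\subseteq\{\dist x\ge a\}$, the set $E$ is $p$-rare.

In the remaining cases, let $\Delta=s\kappa_1Y_1u_x$ be the increment of $x$. Given $u$, the variable $Y_1$ is Gaussian, with mean bounded by $C$ and variance between $\sigma_1^2$ and $C$.

\emph{Case 2: $s\ge r^{1/4}$.} Here the jumps are much wider than the peak. Given $u$ with $|u_x|\ge\sqrt r$, the density of $\Delta$ is unimodal and at most $Cr^{-3/4}$. Its sum over any translate of $\ell\mathbb Z$ is therefore at most $1/\ell+Cr^{-3/4}$. Hence
\[
\Pr(\theta^+\in E)\le\sqrt r+2r\big(1/\ell+Cr^{-3/4}\big)\le Cr^{1/4}.
\]
Taking $\phi=\one_E$ shows that $E$ is $Cr^{1/4}$-rare.

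\emph{Case 3: $s<r^{1/4}$, and either $\delta\le\mu^2<\tau$, or $\delta>\mu^2$ and $\tau\ge r^{1/8}\lambda$.} Here the iterate diffuses off the peak. Put $M=\mu^{-2}$ and $w=r+Ms$. Then $w\le C_*r^{1/4}\le1$ for small $r$. Let $t$ be the signed displacement of $x$ from the nearest point of $\ell/2+\ell\mathbb Z$, so that $|t|=\rho$. Define the even convex function
\[
\Psi(t)=\int_0^t\sinh\Big(M\arctan\frac{t'}w\Big)dt',\qquad
\Psi''(t)=\frac{Mw}{w^2+t^2}\cosh\Big(M\arctan\frac tw\Big).
\]
We have $|\Psi'|\le C_*$ and $|(\log\Psi'')'|\le(M+1)/w\le2/s$. Conditioning on $1\le|u_x|\le2$ shows that $\Pr(s/2\le|\Delta|\le s)\ge1/C$. Using Taylor's formula on this event and convexity off it, we obtain
\begin{equation}\label{eq:jensen}
\E\Psi(t+\Delta)-\Psi(t)\ge\Psi'(t)\E\Delta+2c_1s^2\Psi''(t),
\qquad\E\Delta=\frac{\kappa_1s^2}{2\tau}J_x^\delta ,
\end{equation}
where $c_1>0$ depends only on the scheme, and not on $c$.

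Suppose first that $\delta\le\mu^2<\tau$. Then $\delta=s/(2\tau)\le Ms$, so $\nu\le w$. Therefore
\[
\frac{|\Psi'(t)|}{\Psi''(t)}\cdot\frac\nu{\nu^2+t^2}
\le\frac{w^2+t^2}{Mw}\cdot\frac\nu{\nu^2+t^2}
\le\frac w{M\nu}\le\frac1M+\frac s\delta\le3\tau .
\]
By Lemma \ref{le:slope}(i), the peak contributes at most $Ccs^2\Psi''(t)$ to $|\Psi'(t)\E\Delta|$. This is at most $c_1s^2\Psi''(t)$ for small $c$. The other terms of $J$ contribute at most $C_*s^2$.

Suppose instead that $\delta>\mu^2$ and $\tau\ge r^{1/8}\lambda$. Since $J$ is even in $x$, Lemma \ref{le:slope}(ii) gives $|\Psi'(t)\E\Delta|\le C_*r^{-1/8}s^2$ for $|t|\le1$.

We have $\Psi''\ge1/w$ on $[-r,r]$. In both situations, \eqref{eq:jensen} thus gives
\begin{equation}\label{eq:Psi}
\E\Psi(t+\Delta)-\Psi(t)\ge s^2\Big(\frac{c_1}w\one_E-C_*r^{-1/8}\Big)\qquad\text{for }|t|\le1 .
\end{equation}

Let $\omega(v)=\max\{0,1-3v\}^2$ and $\phi(\theta)=\omega(\Psi(\rho))$. Since $\Psi(1)\ge\int_0^1\arctan t'\,dt'>1/3$, both $\phi$ and $\omega'(\Psi(\rho))$ vanish for $\rho\ge1$. In particular, $\phi(0)=0$ and
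\[
\phi(\theta^+)\le\omega(\Psi(t+\Delta))+\one_{|\Delta|>1}.
\]
On $[0,\infty)$, the derivative $\omega'$ is $18$-Lipschitz and takes values in $[-6,0]$. On $E$ we have $\Psi\le C_*r\le1/6$, so $\omega'(\Psi)\le-3$. Combining these facts with \eqref{eq:Psi} and $\E\Delta^2\le Cs^2$ gives
\[
\E\phi(\theta^+)-\phi(\theta)\le s^2\Big(C_*r^{-1/8}-\frac{c_1}w\one_E\Big).
\]
Hence $E$ is $C_*r^{1/8}$-rare.

\emph{Case 4: $\delta>\mu^2$ and $\tau<r^{1/8}\lambda$.} Here the iterate slides off the peak. Let $F_0$ be smooth and nondecreasing, zero on $(-\infty,-2]$ and constant on $[2,\infty)$, with $F_0'\ge1$ on $[-1,1]$. Let $F_1\ge0$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put
\[
w=r^{1/16},\qquad F(t)=F_0(t/w)F_1(t),\qquad\phi(\theta)=F(\dist x-\ell/2).
\]
Then $\phi$ is smooth, $\phi\ge0$, $\phi(0)=0$ and $|F''|\le C/w^2$. Moreover, $F'$ is supported in $[-1,1]$, and it is the sum of a term that is at least $\one_{[-r,r]}/w$ and a term bounded by $C$.

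By symmetry, assume $0\le x\le\ell$. Taylor's formula and Lemma \ref{le:slope}(ii) give
\[
\E\phi(\theta^+)-\phi(\theta)
\le\eta\kappa_1F'(x-\ell/2)J_x^\delta+\frac{C\tau\eta}{w^2}
\le\eta\lambda\Big(C_*-\frac{\one_E}{C_*w}\Big).
\]
Hence $E$ is $C_*r^{1/16}$-rare.

The bounds in Cases 2--4 tend to zero with $r$, uniformly in $\eta$ and $\delta$. Any sufficiently small $r$ therefore completes the proof.
\end{proof}

Theorems \ref{th:balanced} and \ref{th:main} together determine \eqref{eq:loss}.

\begin{corollary}\label{co:law}
$\mathrm{Loss}=0$ for every balanced scheme, and $\mathrm{Loss}=1$ for every other scheme. In particular, Algorithm 1 of \cite{jing} has loss $0$ if $\mathcal G_C$ is strongly connected, and loss $1$ otherwise.
\end{corollary}

\textbf{Comparison with the global reward.} As noted in \cite[Remark 2]{jing}, their algorithm coincides with the centralized one on a strongly connected graph. So it loses global optimality on exactly those graphs where it differs from the centralized algorithm.

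On such a graph, we may take an edge between two strongly connected components and all $o_j=0$, since then $\mathcal I_2^L\subsetneq\mathcal I_1^L$. In the resulting instance, the returns that agents $1$ and $2$ discard are pure noise. For every agent and at every policy, the local estimate has the same mean as the global one and no larger variance. Nevertheless, the global estimate can be tuned to nearly the maximum, while every tuning of the local one yields nearly the minimum. This does not contradict the stationarity guarantee of \cite{jing}, because the ratchet has many stationary points of low value.

\begin{remark}\label{re:repair}
Corollary \ref{co:law} also gives a repair on the learning graph of \cite{jing}: keep $\mathcal R_i=\mathcal I_i^L$, use two independent rollouts, and set $\kappa_i=1/\sum_{j\in\mathcal R_i}\sigma_j^2$. With these gains, $\mathsf P_\tau$ does not depend on the reward sets, and the Dirichlet form of $\mathcal L$ is $2\tau\sum_i\kappa_i\int\|\nabla_i\phi\|^2d\mathsf P_\tau$. Local sets therefore multiply the spectral gap of the limiting diffusion by at least
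\[
\min_i\ \sum_{j\in\V}\sigma_j^2\Big/\sum_{j\in\mathcal I_i^L}\sigma_j^2
\]
relative to the global reward, at the same $\eta$ and $\delta$.
\end{remark}

\subsection{Discussions on Small Changes of the Reward}

The ratchet can also be added to a given instance. By Theorem \ref{th:balanced}, a balanced scheme can still be tuned to a nearly optimal value after such a small change. With local value-functions and equal gains, the change can decide the outcome.

\begin{theorem}\label{th:steer}
Suppose that $\mathcal G_C$ is not strongly connected, $\mathcal R_i=\mathcal I_i^L$ and $\kappa_i=1$. Take any instance with $|J_j|\le1$ under two-rollout feedback, or with $|J_j|\le c'$ under one-point feedback, where $c'>0$ depends only on the scheme. Let $x$ be any coordinate of any agent, $x^\circ\in\R$ and $\epsilon>0$. Then one function $J_j$ can be changed by at most $\epsilon$ in the uniform norm so that the following holds. For all sufficiently small $\tau$ and $\delta$, and every $\theta^0$,
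\[
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\Pr\big(|x^k-x^\circ|>\epsilon\big)\le\epsilon ,
\]
where the distance is taken modulo the period.
\end{theorem}
\begin{proof}
Label the owner of $x$ as agent $1$. Some edge enters or leaves its strongly connected component. Let agent $2$ be the end of that edge outside the component. One of the two agents reaches the other, so the value-function of the downstream one may depend on both parameters. Their reward sets are strictly nested, so $T_1\ne T_2$ with all $o_j=0$.

Translate the parameters so that $x^\circ=0$, and multiply them by a factor $n$ so that the period becomes $2\ell$. This replaces $(\eta,\delta)$ by $(n^2\eta,n\delta)$, leaves $\tau$ unchanged, and divides all gradients by $n$. Add $\mu B$ to the value-function of the downstream agent, with $\mu$ so small that $\mu\|B\|_\infty\le\min\{\epsilon,1\}$.

We apply Lemma \ref{le:cold} in the new coordinates with $\nu=1$. Condition (a) holds for small $\tau$ and $\delta$, and (b) holds for large $n$. Condition (c) holds for small $c'$, $\mu$ and $\delta$, because $|Y_i-\bar Y_i|$ is at most $Nc'+C\mu$ under one-point feedback, and at most $C\delta\|u\|$ under two-rollout feedback when $n$ is large. Thus $\{\dist x\ge a(\mu,\epsilon)\}$ is $\epsilon$-rare. Since $a(\mu,\epsilon)$ does not depend on $\ell$, we may take $n\ge a(\mu,\epsilon)/\epsilon$ and conclude by \eqref{eq:rare}.
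\end{proof}

For example, start from $J=c'\cos x$ and take $x^\circ=\pi$. After an arbitrarily small change of one reward, Algorithm 1 of \cite{jing} with small $\tau$ and $\delta$ spends almost all of its time near the minimizer.

\section{A Ring Network Example}\label{sec:ex}

\begin{example}
Consider the coordination graph of \cite[Example 2]{jing}. It is a ring of $N=100$ agents in which each odd agent influences its two neighbors. Let all noise variances equal $\sigma^2$. The local noise variance is then $3\sigma^2$ for odd agents and $\sigma^2$ for even agents, compared with $100\sigma^2$ for the global reward. Corollary \ref{co:law} gives the following worst-case losses on this graph.
\begin{center}
\begin{tabular}{lllc}
\hline
Rewards & Feedback & Gains & Loss\\
\hline
global & either & equal & $0$\\
local & one-point & any constants & $1$\\
local & two-rollout & equal & $1$\\
local & two-rollout & $1/3$ (odd), $1$ (even) & $0$\\
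\hline
\end{tabular}
\end{center}
By Remark \ref{re:repair}, the limiting diffusion of the last scheme has a spectral gap at least $100/3$ times that of the global two-rollout scheme at the same temperature. These statements concern the worst instance on the graph, and not the particular warehouse rewards simulated in \cite{jing}.
\end{example}

\section{Conclusions}\label{sec:con}

For constant-step ZOO with smooth periodic value-functions and independent Gaussian noise, we determined the worst-case loss of every scheme of the form \eqref{eq:update}. It is zero when the agents share one temperature on every instance, and it is the whole range of the objective otherwise. Hence the stationarity guarantee of \cite{jing} cannot be supplemented by any nontrivial worst-case guarantee on the relative value of the average iterate, unless the graph is strongly connected or the temperatures are rebalanced.

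The results have three limits. First, they concern constant tuning and the average over the iterates, so time-varying schedules and the last iterate at a chosen time remain open. Second, they do not cover the two-point oracle with a shared noise sample or the residual oracle discussed in \cite{jing}. Third, Theorem \ref{th:balanced} gives no rate, and the product of the Lipschitz constant and the period of the hard instance grows as $\epsilon$ or the imbalance shrinks. It would be useful to find the worst-case loss when this product is bounded.

\end{document}
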